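# Conjugate gradient iteration for statistical inverse problems beyond the trace class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of conjugate gradient iteration under white noise assumes that $T^*T$ has finite trace, which excludes the planar Radon transform. We determine what happens without this assumption. Conjugate gradients then fail: even the best iterate is inconsistent as the discretization is refined, and for the spectrum of the Radon transform it misses the minimax rate by a power of the noise level at the natural sampling. Other iterations succeed. A white noise problem can be solved with a number of operator applications independent of the discretization if and only if $T$ belongs to some Schatten class. Necessity holds for all randomized algorithms. Sufficiency is shown for conjugate gradients on a shifted Krylov space, with a parameter choice that knows neither the smoothness nor the spectrum. This method obeys an oracle inequality with an absolute constant. For every polynomial decay of the singular numbers it matches the best truncated singular value decomposition, solution by solution.

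## 1. Setting and notation

Let $T\colon X\to Y$ be an injective compact operator between real Hilbert spaces, with $\|T\|\le1$. An element $x^\dagger$ is to be reconstructed from
$$y^\sigma=Tx^\dagger+\sigma\xi, \tag{1}$$
where $\xi$ is Gaussian white noise and $\sigma\in(0,1/2]$ is known. We put $A:=T^*T$ and $D:=\dim X\le\infty$. The singular numbers of $T$ are $s_1\ge s_2\ge\dots$, and $t_j:=s_j^2$. Sums run over $j\le D$, and $t_j:=0$ for $j>D$.

In the singular bases the data are equivalent to the sequence
$$w:=x^\dagger+e,\qquad e_j:=\sigma\xi_j/s_j,$$
with independent standard normal $\xi_j$. For a function $f$ we abbreviate $fw:=(f(t_j)w_j)_j$. The singular bases serve only in the analysis.

Smoothness is described by the source sets $A_\psi:=\{\psi(A)v:\|v\|\le1\}$. Here $\psi$ is an index function: continuous, non-decreasing, and zero only at zero.

Blanchard and Mathé [3] analyzed conjugate gradient (**cg**) iteration for (1) under the condition $\operatorname{Tr}A<\infty$. They state that discretization is needed otherwise [3, Remark 2]. The white noise rates of Hucker and Reiß [14] assume $s_j\asymp j^{-p}$ with $p>1/2$, which is the same condition. It is restrictive. An elliptic operator that smooths by $a$ derivatives in $d$ variables has $p=a/d$, and the Radon transform on the disk has $p=1/4$ [16].

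Every computation is finite-dimensional. The question is whether the discretization has to act as a regularization, or whether it may be arbitrarily fine. We formalize this as follows.

**Definition 1.** Fix a null sequence $1\ge s_1\ge s_2\ge\dots>0$. For $x\in\ell^2$, $D\in\mathbb N$ and orthogonal matrices $U,V$, consider (1) with
$$T=U\operatorname{diag}(s_1,\dots,s_D)V^*,\qquad x^\dagger=V(x_1,\dots,x_D).$$
An *algorithm of cost $k$* receives $y^\sigma$, applies $T$ or $T^*$ to at most $k$ vectors, and returns $\hat x$. The vectors may be chosen adaptively and at random. The algorithm may know $\sigma$ and $(s_j)$, and all other computations are free and exact. A family of reconstructions is *uniformly consistent* if
$$\lim_{\sigma\to0}\ \sup_{D,U,V}\mathbb E\|\hat x-x^\dagger\|^2=0\qquad\text{for every }x\in\ell^2.$$

Section 2 introduces iterations $\mathbf{cg}_m$, $m\ge0$, where $\mathbf{cg}_0$ is the iteration of [3].

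**Theorem 1.** *In the setting of Definition 1 the following holds.*

1. *Uniformly consistent algorithms whose cost depends on $\sigma$, but not on $D$, exist if and only if $\sum_{j=1}^\infty t_j^q<\infty$ for some $q<\infty$.*
2. *The iterates of $\mathbf{cg}_m$ admit a uniformly consistent parameter choice if and only if $\sum_{j=1}^\infty t_j^{2m+1}<\infty$.*

Thus the trace class is the exact domain of **cg**, and the union of the Schatten classes is the exact domain of iterative methods.

Theorem 1 follows from three more precise results. Theorem 2 bounds the error of the best iterate from below. Theorem 3, the main error bound, is an a posteriori oracle inequality for every operator, solution and iteration budget. Theorem 4 is the lower bound for arbitrary algorithms.

*Remark 1 (earlier work).* In [3] the optimal rate requires knowledge of $\psi$, and $\psi$ must be majorized by a power. The stopping rule of [14] is adaptive over a range of smoothness that depends on $D$. Corollary 2 below has none of these restrictions and allows every $p>0$. Adaptive discrepancy principles for linear schemes are given in [17, 15].

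Shifted Krylov spaces are known in numerical analysis, from MR-II [13] to the range restricted methods of [9, 4]. We know of no analysis of them under white noise. From the theory of **cg** we borrow Nemirovskii's comparison at the first zero of the residual polynomial [18], and from [14] the interpolation of iterates and the splitting of the error at that zero. The new tool is a description of the shifted residual polynomials, whose zeros need not all be real, with bounds that are uniform in the shift.

## 2. Shifted conjugate gradient iteration

Fix an integer $m\ge0$.

**Assumption 1.** $\operatorname{Tr}A^{2m+1}<\infty$.

This is automatic if $D<\infty$. It ensures that $b:=A^mT^*y^\sigma=A^{m+1}w$ belongs to $X$ almost surely. Let $\mathcal K_k(b,A):=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$.

**Definition 2.** The iterates of $\mathbf{cg}_m$ are $x_0:=0$ and
$$x_k:=\operatorname{argmin}\{\|b-A^{m+1}x\|:\ x\in\mathcal K_k(b,A)\}.$$
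For real $\tau\ge0$ we define $x_\tau$ by linear interpolation. The discrepancy is $\Delta_\tau:=\|b-A^{m+1}x_\tau\|$.

The first $k$ iterates cost $2k+4m+1$ applications of $T$ or $T^*$. Let $d\le\infty$ be the number of atoms of the measure $\mu:=\sum_jb_j^2\delta_{t_j}$. For $k\le d$ there is a unique polynomial $g_k$ of degree less than $k$ with $x_k=g_k(A)b$. If $d<\infty$, then $\Delta_d=0$, and we put $g_k:=g_d$ for $k>d$. We interpolate the $g_k$ linearly and set
$$r_\tau(t):=1-t^{m+1}g_\tau(t),\qquad \alpha_\tau:=g_\tau(0)^{-1/(m+1)}.$$
Then $x_\tau=(1-r_\tau)w$ and $\Delta_\tau^2=\int r_\tau^2\,d\mu$.

We shall see that $g_\tau(0)\ge0$. Hence $\alpha_\tau\in(0,\infty]$ is continuous in $\tau$, with $\alpha_0=\infty$. It is computable from the iteration and serves as the regularization parameter. For $m=0$ it is the classical quantity $|r_\tau'(0)|^{-1}$.

## 3. Error bounds along the iteration

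### 3.1. Point-wise error decomposition

For $\lambda>0$ let
$$\varphi_\lambda(t):=\min\Big\{1,\frac t\lambda\Big\}^{m+1},\qquad \beta_\lambda(t):=\exp\Big(-\frac{m+1}2\Big(\frac t{8\lambda}-1\Big)_+\Big),$$
and let $\chi_\lambda$ be the indicator function of $[0,\lambda)$. The function $\varphi_\lambda$ decreases in $\lambda$, the function $\beta_\lambda$ increases in $\lambda$, and $\chi_\lambda\le\beta_\lambda$.

**Proposition 1.** *Consider any realization of the noise with $b\in X$, and let $\alpha:=\alpha_\tau$. If $\alpha<\infty$, then*
$$\|x_\tau-x^\dagger\|\le2\|\beta_\alpha x^\dagger\|+2\|\varphi_\alpha e\|, \tag{2}$$
$$\Delta_\tau\le(10\alpha)^{m+1}\|\varphi_\alpha w\|, \tag{3}$$
$$\|x_\tau\|\ge\tfrac13\,4^{-m-1}\|\varphi_\alpha w\|. \tag{4}$$
*Whether or not $\alpha$ is finite, every finite $\lambda\in(0,\alpha]$ satisfies*
$$\|x_\tau-x^\dagger\|\le\|\chi_\lambda x^\dagger\|+\|\varphi_\lambda e\|+\lambda^{-m-1}\Delta_\tau. \tag{5}$$

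The noise term has second moment $\mathbb E\|\varphi_\lambda e\|^2=\sigma^2\mathcal V_m(\lambda)$, where
$$\mathcal V_m(\lambda):=\sum_{t_j\ge\lambda}\frac1{t_j}+\frac1\lambda\sum_{t_j<\lambda}\Big(\frac{t_j}\lambda\Big)^{2m+1}. \tag{6}$$
The first sum is the variance of spectral cut-off. The second is the noise that leaks in from below the cut-off, and the shift suppresses it.

### 3.2. The leakage is real

**Theorem 2.** *Under Assumption 1, for every index function $\psi$ and every $n\le D$,*
$$\sup_{x^\dagger\in A_\psi}\mathbb E\inf_{\tau\ge0}\|x_\tau-x^\dagger\|^2\ge\frac1{96}\min\Big\{\psi(t_n)^2,\ \frac{\sigma^2}{64^{m+2}\,t_n^{2m+2}}\sum_{j>n}t_j^{2m+1}\Big\}. \tag{7}$$
*In particular, let $D=\lfloor\sigma^{-2}\rfloor$, $s_j\asymp j^{-p}$ for $j\le D$, and $\psi(t)=t^{\nu/(2p)}$ with $\nu>0$. If $\kappa:=(4m+2)p<1$, then*
$$\sup_{x^\dagger\in A_\psi}\Big(\mathbb E\inf_{\tau\ge0}\|x_\tau-x^\dagger\|^2\Big)^{1/2}\asymp\sigma^{\kappa\nu/(\nu+2p(m+1))}\qquad(\sigma\to0). \tag{8}$$
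*For $m=0$ and $D<\infty$ the lower bounds also hold for CGLS (LSQR), which minimizes $\|y^\sigma-Tx\|$ over the same Krylov spaces.*

The choice $D=\lfloor\sigma^{-2}\rfloor$ corresponds to regression with $D$ observations. The exponent in (8) is strictly smaller than the minimax exponent $\nu/(\nu+p+1/2)$, for which see [5].

## 4. A posteriori parameter choice

We iterate for a fixed budget and then select a point of the path. Given an integer $N\ge2$, let
$$L:=3m+\lceil\log_2(1/\sigma)\rceil,\qquad \bar k:=2NL.$$
For $\lambda>0$ let $\tau(\lambda)$ be the first $\tau\le\bar k$ with $\alpha_\tau=\lambda$. If there is none, put $\tau(\lambda):=\bar k$. We write $x(\lambda):=x_{\tau(\lambda)}$.

The function $\mathcal V_m$ is unknown to the method. To measure the noise propagation, we draw one independent copy $\xi'$ of the noise and run the same iteration on the data $\sigma\xi'$. All quantities of this second run carry a prime. Put
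$$Z(\lambda):=\|x'_\tau\|+\lambda^{-m-1}\Delta'_\tau\qquad\text{at }\tau=\tau'(\lambda/10).$$

**Proposition 2.** *Let $\underline\lambda:=4t_N/N^2$. Almost surely, for all $\lambda>0$,*
$$\|x(\lambda)-x^\dagger\|\le2\|\beta_{\max\{\lambda,\underline\lambda\}}x^\dagger\|+\sigma\|x^\dagger\|+2\|\varphi_\lambda e\| \tag{9}$$
*and $\|\varphi_\lambda e'\|\le Z(\lambda)$. If $\lambda\ge\underline\lambda$, then also $Z(\lambda)\le3\|\varphi_{\lambda/10}e'\|$.*

**Definition 3.** For $i=0,1,\dots$ let $\lambda_i:=10\cdot2^{-i}$ and
$$\delta_i:=Z(\lambda_i)+2\sigma\sqrt{i/\lambda_i},\qquad G_i:=\sup_{l\ge i}\big(\|x(\lambda_i)-x(\lambda_l)\|-2\delta_l\big)_+.$$
The reconstruction is $\hat x:=x(\lambda_{\hat\imath})$, where $\hat\imath$ is the smallest minimizer of $G_i+2\delta_i$.

Only finitely many indices matter, because $\delta_i\to\infty$ and the path is bounded. The total cost is $O\big(N(m+\log(1/\sigma))\big)$. The comparison rule is of Goldenshluger–Lepski type [12]. The use of simulated noise in place of traces goes back to Girard [11].

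## 5. Error bounds for the parameter choice

### 5.1. Main error bound

**Theorem 3.** *There is an absolute constant $C$ with the following property. Under Assumption 1, for every $x^\dagger\in X$, every $N\ge2$, and every $\lambda\in(0,1]$ with $\lambda\ge t_N/N^2$,*
$$\mathbb E\|\hat x-x^\dagger\|^2\le C\Big(\|\beta_{20\lambda}x^\dagger\|^2+\sigma^2\mathcal V_m(\lambda)+\sigma^2\,\frac{1+\log(1/\lambda)}\lambda+\sigma^2\|x^\dagger\|^2\Big). \tag{10}$$

*Remark 2.* If $A$ has finite trace, then $\mathcal V_m(\lambda)\le2\mathcal N(\lambda)/\lambda$, where $\mathcal N(\lambda)=\operatorname{Tr}[(A+\lambda)^{-1}A]$ is the effective dimension. Suppose that $\psi$ is majorized by a power and that $\mathcal N(\lambda)\gtrsim\log(1/\lambda)$, as in the moderately and severely ill-posed examples of [3]. For a sufficient budget, (10) then gives the a priori rate of [3] without knowledge of $\psi$ or $\mathcal N$. In severely ill-posed problems a logarithmic price for adaptation can be unavoidable [19].

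### 5.2. Fixed shift

**Corollary 1.** *Let $s_j\le cj^{-p}$ with $p>0$. Choose $m$ with $(4m+2)p>1$, and*
$$N\ge\sigma^{-2p/((2p+1)(p+1))}. \tag{11}$$
*Then for every $\nu>0$ and $\psi(t)=t^{\nu/(2p)}$, uniformly in $D\le\infty$,*
$$\sup_{x^\dagger\in A_\psi}\big(\mathbb E\|\hat x-x^\dagger\|^2\big)^{1/2}\le C(c,p,m,\nu)\,\sigma^{\nu/(\nu+p+1/2)}.$$

*Proof.* We have $\|\beta_{20\lambda}x^\dagger\|\lesssim\lambda^{\nu/(2p)}$ and
$$\lambda\mathcal V_m(\lambda)\le\sum_j\min\{1,c^2j^{-2p}/\lambda\}^{2m+1}\lesssim\lambda^{-1/(2p)}.$$
Also $1+\log(1/\lambda)\lesssim\lambda^{-1/(2p)}$. By (11), $t_N/N^2\le c^2\sigma^{4p/(2p+1)}$. We may therefore use (10) with $\lambda=\min\{1,(1+c^2)\sigma^{2p/(\nu+p+1/2)}\}$. □

**Example 1 (tomography).** Let $s_j\asymp j^{-1/4}$ and $D=\lfloor\sigma^{-2}\rfloor$. The best **cg** iterate has worst-case error of order $\sigma^{\nu/(2\nu+1)}$. This is never better than $\sqrt\sigma$, however smooth the solution is. One shift is enough to repair it: $\mathbf{cg}_1$ attains the minimax rate $\sigma^{\nu/(\nu+3/4)}$ for all $\nu$ simultaneously, at cost $O(\sigma^{-4/15}\log(1/\sigma))$.

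### 5.3. Logarithmic shift

Since $C$ in Theorem 3 does not depend on $m$, the shift may grow as $\sigma\to0$. The iteration then competes with spectral cut-off.

**Corollary 2.** *Let $\operatorname{Tr}A^q<\infty$ for some $q\ge0$, and let*
$$m\ge2(q+1)\log_2(1/\sigma)+\log_2(1+\operatorname{Tr}A^q). \tag{12}$$
*For $\max\{\sigma^2,t_N/N^2\}\le\lambda\le1$ we have, with an absolute constant $C$,*
$$\mathbb E\|\hat x-x^\dagger\|^2\le C\Big(\sum_{t_j<320\lambda}|x_j^\dagger|^2+\sum_{t_j\ge\lambda/2}\frac{\sigma^2}{t_j}+\sigma^2\frac{1+\log(1/\lambda)}\lambda+\sigma^2\|x^\dagger\|^2\Big). \tag{13}$$
*Suppose in addition that $c_1j^{-p}\le s_j\le c_2j^{-p}$ for $j\le D$, with any $p>0$, and that (11) holds. Then every $x^\dagger$ with $\|x^\dagger\|\le1$ satisfies*
$$\mathbb E\|\hat x-x^\dagger\|^2\le C(c_1,c_2,p)\min_{1\le n\le D}\Big(\sum_{j>n}|x_j^\dagger|^2+\sum_{j\le n}\frac{\sigma^2}{t_j}\Big). \tag{14}$$

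*Proof.* For $t\ge320\lambda$ we have $\beta_{20\lambda}(t)^2\le\exp(-m-1)\le\sigma^2$. Moreover, by (12) and $\lambda\ge\sigma^2$,
$$\sum_{t_j<\lambda/2}(t_j/\lambda)^{2m+1}\le2^{-(2m+1-q)}\lambda^{-q}\operatorname{Tr}A^q\le1.$$
So (10) implies (13).

For (14), fix $n$ and note that $\sum_{j\le n}t_j^{-1}\asymp n^{2p+1}$. Suppose first that $\sigma^2n^{2p+1}\le c_0$, with $c_0=c_0(c_1,c_2,p)$ small enough. Then $\lambda=t_n/320$ is admissible in (13). The first sum involves only $j>n$, and the other terms are $O(\sigma^2n^{2p+1})$. If instead $\sigma^2n^{2p+1}>c_0$, the bracket in (14) is bounded below by a positive constant, while (13) with $\lambda=1$ bounds the risk by a constant. □

*Remark 3.* By (14), $\hat x$ is minimax up to a constant on $A_\psi$ for *every* index function $\psi\le1$, as soon as $\sigma\le s_1\psi(t_1)$. To see this, put $v_n:=\sum_{j\le n}\sigma^2/t_j$. The set $A_\psi$ contains the $n$-dimensional box $|x_j|\le\varepsilon\sigma/s_j$, $j\le n$, where $\varepsilon^2=\min\{1,\psi(t_n)^2/v_n\}$. The minimax risk of this box is of order $\varepsilon^2v_n=\min\{v_n,\psi(t_n)^2\}$, see [8]. Apply this to the last $n$ with $v_n\le\psi(t_n)^2$ and, if $n<D$, to $n+1$. The minimax risk on $A_\psi$ is then at least a multiple of $v_n+\psi(t_{n+1})^2$, which dominates the minimum in (14).

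*Remark 4.* The exponent in (11) is less than $0.35$ in absolute value for every $p$. Hence $m=\lceil\log^2(1/\sigma)\rceil$ and $N=\lceil\sigma^{-0.35}\rceil$ serve all polynomial spectra for small $\sigma$. With $q=0$, bound (13) applies to every matrix, with a shift of order $\log(D/\sigma)$.

Fixed polynomial approximations of spectral projections [1] need degree of order $\lambda^{-1/2}$, up to logarithms, to resolve the level $\lambda$. Here $N\asymp\lambda^{-1/(2p+2)}$ suffices, so the shift preserves the faster convergence of **cg**.

*Remark 5.* All results concern exact arithmetic. We do not analyze rounding errors, which will matter for large shifts. The rule of Definition 3 is not sequential, since it inspects the whole budget. Obstructions to fully adaptive sequential stopping are known for spectral cut-off [2].

## 6. Colored noise and the limits of iteration

### 6.1. Extension to colored noise

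Let $\xi$ be centered Gaussian with covariance $K$, $\|K\|\le1$, and let $\xi'$ be an independent copy. Propositions 1 and 2 hold realization by realization, and the concentration bound in §7.5 is unchanged. Theorem 3 therefore remains true with $\mathcal V_m(\lambda)$ replaced by
$$\sum_j\varphi_\lambda(t_j)^2\,\mathbb E\xi_j^2/t_j.$$
The operator $K$ need not commute with $TT^*$. It need not be known either: the half sum and half difference of two independent measurements provide the data and the copy.

Pre-whitening also gains range. In [3, Example 4] the covariance commutes with the operator and has eigenvalues $\asymp j^{-2\gamma}$, and the trace condition forces $p>\gamma+1/2$. Corollary 1, applied to the rescaled operator $K^{-1/2}T$, gives the rate $\sigma^{\nu/(\nu+p-\gamma+1/2)}$ whenever $p>\gamma$.

### 6.2. Operators outside the Schatten classes

**Theorem 4.** *In the setting of Definition 1, let $k\ge1$ satisfy $\sum_{j=1}^\infty t_j^k=\infty$. Fix $x\in\ell^2$ and $\sigma,\varepsilon>0$, and let $U,V$ be independent and Haar distributed. Then, uniformly over all algorithms of cost $k$,*
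$$\mathbb P\big(\|\hat x-x^\dagger\|\le\|x\|-\varepsilon\big)\to0\qquad(D\to\infty).$$

So no such algorithm improves on the zero estimate. With $k=2m+1$, the cost of forming $b$, this shows that Assumption 1 is necessary for any useful computation of that length.

*Proof of Theorem 1.* Suppose that $\sum_{j=1}^\infty t_j^{2m+1}<\infty$, and use Theorem 3 with $N=\lceil1/\sigma\rceil$. The cost does not depend on $D$, and each term in (10) is bounded by its value for $D=\infty$. Letting first $\sigma\to0$ and then $\lambda\to0$ gives uniform consistency. This proves sufficiency in both items.

Necessity in item 1 is Theorem 4. For item 2, take $n=1$ in (7). If the series diverges, then for every $\sigma$ the minimum equals $\psi(t_1)^2$ for all large $D$. The proof of (7) establishes this bound at the fixed element $x=(\psi(t_1),0,0,\dots)$. □

## 7. Proofs

### 7.1. Flat polynomials

Let $\mathcal R_k$ be the set of real polynomials of degree at most $k+m$ with $r(t)=1+O(t^{m+1})$ at zero. Given $0<\theta_1\le\dots\le\theta_k$, write
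$$\pi(t):=\prod_{i=1}^k\Big(1-\frac t{\theta_i}\Big),\qquad \frac1{\pi(t)}=\sum_{n\ge0}h_nt^n\quad(|t|<\theta_1),\qquad h(t):=\sum_{n\le m}h_nt^n.$$
We call $r:=\pi h\in\mathcal R_k$ the *flat polynomial* with zeros $\theta_1,\dots,\theta_k$. For $k=0$ it is the constant $1$.

The coefficient $h_n$ is the sum of all monomials of degree $n$ in $1/\theta_1,\dots,1/\theta_k$. For $k\ge1$ it is positive. Hence the $\theta_i$ are the only positive zeros of $r$, its degree is $k+m$, and its leading coefficient has sign $(-1)^k$. Moreover $r(t)=1-h_{m+1}t^{m+1}+O(t^{m+2})$.

Conversely, *every $r\in\mathcal R_k$ with at least $k$ positive zeros, counted with multiplicity, is flat.* Indeed, form $\pi$ from $k$ of these zeros. Then $r/\pi$ is a polynomial of degree at most $m$ that agrees with $1/\pi$ up to order $m$.

**Lemma 7.1.** *Let $r$ be flat with $k\ge1$ zeros, and let $\alpha:=h_{m+1}^{-1/(m+1)}$. Define $f:=1-r$ on $[0,\theta_1)$ and $f:=1$ on $[\theta_1,\infty)$. Then $\alpha\le\theta_1$, $0\le f\le1$, and*
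$$\varphi_{\theta_1}\le f\le\varphi_\alpha,\qquad 1-f\le\beta_\alpha^2,\qquad f\ge4^{-m-1}\varphi_\alpha.$$

*Proof.* For $0\le t<\theta_1$ we have
$$f(t)=\pi(t)\sum_{n>m}h_nt^n\in[0,1].$$
Comparing monomials gives $\theta_1^{-m-1}h_n\le h_{n+m+1}\le h_{m+1}h_n$. It follows that $\alpha\le\theta_1$ and $\varphi_{\theta_1}\le f\le\varphi_\alpha$.

Put $\rho:=\sum_i1/\theta_i$ and $a:=\min\{\theta_1,(m+1)/\rho\}$. Since $1-u\ge4^{-u}$ on $[0,1/2]$,
$$\pi(t)\ge4^{-\rho t}\ge2^{-m-1}\qquad(0\le t\le a/2). \tag{15}$$
Thus $h_{m+1}(a/2)^{m+1}\le1/\pi(a/2)\le2^{m+1}$. On the other hand, $h_{m+1}\ge\rho^{m+1}/(m+1)!\ge(\rho/(m+1))^{m+1}$. Together with $\alpha\le\theta_1$, this gives
$$a/4\le\alpha\le a.$$

The bound on $1-f$ needs proof only for $8\alpha<t<\theta_1$. In that case $a<\theta_1$, so $\rho=(m+1)/a\ge(m+1)/(4\alpha)$. We have $h(t)\le2^mh(t/2)\le2^m/\pi(t/2)$, and $(1-u)/(1-u/2)\le\exp(-u/2)$ on $[0,1]$. Therefore
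$$1-f(t)=\pi(t)h(t)\le2^m\exp(-\rho t/2)\le\beta_\alpha(t)^2.$$

Finally, (15) gives $f(t)\ge\pi(t)h_{m+1}t^{m+1}\ge(t/(2\alpha))^{m+1}$ for $t\le\alpha/2$. The function $f$ is non-decreasing, because on $(0,\theta_1)$
$$\frac{f(t)}{1-f(t)}=\frac{\sum_{n>m}h_nt^{n-m}}{\sum_{n\le m}h_nt^{n-m}}.$$
Hence $f\ge4^{-m-1}$ on $[\alpha/2,\infty)$, which completes the proof. □

**Lemma 7.2.** *Let $1\le k\le d$ and $\tau\in(k-1,k]$. Then $r:=r_\tau$ is flat with $k$ zeros, $g_\tau(0)=h_{m+1}$, and*
$$\int r^2\,d\mu\le\int_{t<\theta_1}r\,d\mu. \tag{16}$$

*Proof.* The polynomial $r_k$ minimizes $\int P^2d\mu$ over $P\in\mathcal R_k$. Hence
$$\int r_k\,t^{m+1}Q\,d\mu=0\qquad(\deg Q<k). \tag{17}$$
Suppose that $r_k$ has fewer than $k$ sign changes on $(0,\infty)$, and let $Q$ have exactly these points as simple zeros. Then $r_kQ$ has constant sign there, so (17) forces $r_k$ to vanish at all $d\ge k$ atoms. In either case $r_k$ has at least $k$ positive zeros, and it is flat.

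Now let $r=(1-u)r_{k-1}+ur_k$ with $0<u\le1$. It satisfies (17) for $\deg Q<k-1$, so it has at least $k-1$ positive zeros. Since $r(0)=1$ and the leading coefficient has sign $(-1)^k$, the number of positive zeros, with multiplicity, has the parity of $k$. There are thus at least $k$, and $r$ is flat. Its coefficient of $t^{m+1}$ shows that $g_\tau(0)=h_{m+1}$.

Let $\tilde r=\tilde\pi\tilde h\in\mathcal R_{k-1}$ be the flat polynomial with zeros $\theta_2,\dots,\theta_k$. By (17) for $k-1$ and $k$, and by convexity,
$$\int r\tilde r\,d\mu=(1-u)\int r_{k-1}^2\,d\mu+u\int r_k^2\,d\mu\ge\int r^2\,d\mu.$$
On $[\theta_1,\infty)$ we have $r\tilde r=(1-t/\theta_1)\tilde\pi^2h\tilde h\le0$. On $[0,\theta_1)$ we have $r\ge0$ and $\tilde r\le1$. This gives (16). □

### 7.2. Proof of Proposition 1

Let $\alpha<\infty$. Then $r:=r_\tau$ is as in Lemma 7.2, and we take $f$ from Lemma 7.1. Write
$$x_\tau=fw-z,\qquad z:=(1-\chi_{\theta_1})\,rw.$$
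By (16), $\int_{t\ge\theta_1}r^2d\mu\le\int_{t<\theta_1}r(1-r)\,d\mu$. Using $b_j=t_j^{m+1}w_j$ and $\varphi_{\theta_1}\le f$, we obtain
$$\|z\|^2\le\sum_{t_j<\theta_1}\Big(\frac{t_j}{\theta_1}\Big)^{2m+2}f(t_j)\big(1-f(t_j)\big)w_j^2\le\big\|f\sqrt{1-f}\,w\big\|^2. \tag{18}$$
Hence $\|z\|\le\|\beta_\alpha x^\dagger\|+\|\varphi_\alpha e\|$. Since $x_\tau-x^\dagger=-(1-f)x^\dagger+fe-z$, we get (2).

Next, (16) gives $\Delta_\tau\le\|\beta_\alpha b\|$. We have $t^{m+1}=\varphi_\alpha(t)\max\{t,\alpha\}^{m+1}$ and
$$\sup_{u\ge1}\ u\exp\big(-\tfrac12(u/8-1)_+\big)=16\exp(-1/2)<10.$$
This proves (3).

Below $\theta_1$ the sequences $x_\tau$ and $fw$ agree. Thus (18) gives $\|z\|\le\|\chi_{\theta_1}fw\|\le\|x_\tau\|$, and so $\|fw\|\le2\|x_\tau\|$. The last bound of Lemma 7.1 yields (4).

For (5), note that $\lambda\le\alpha\le\theta_1$. On the coordinates with $t_j<\lambda$ the error is $-(1-f)x^\dagger+fe$, with $0\le f\le\varphi_\lambda$. On the remaining coordinates it is $e-rw$, and there the norm of $rw$ is at most $\lambda^{-m-1}\Delta_\tau$. This proves (5). If $\alpha=\infty$, then $r=1$, and the same argument applies with $f=0$. □

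For CGLS, with $m=0$, the measure is $\sum_jt_jw_j^2\delta_{t_j}$. Lemma 7.2 is unchanged. The exponent $2m+2$ in (18) becomes $1$, which still gives the second inequality there. So (4) holds for CGLS as well.

### 7.3. Proof of Proposition 2

We first bound the discrepancy at the end of the budget. The comparison polynomial combines deflation with a Chebyshev-type factor, as is classical for **cg** [10, Chapter 7], and is then made flat.

**Lemma 7.3.** *For every positive $\lambda\ge\underline\lambda$,*
$$\lambda^{-m-1}\Delta_{\bar k}\le\|\chi_\lambda x^\dagger\|+\sigma\|x^\dagger\|+\|\varphi_\lambda e\|.$$

*Proof.* If $N>D$, then $\Delta_{\bar k}=0$. Otherwise put $a:=t_N/N^2$, and define the Fejér polynomial $F$, of degree $N-1$, by
$$F(t_N\sin^2\omega):=\Big(\frac{\sin N\omega}{N\sin\omega}\Big)^2=\prod_{i=1}^{N-1}\Big(1-\frac{\sin^2\omega}{\sin^2(i\pi/N)}\Big).$$
Its zeros are at least $4a$, their reciprocals sum to $(N^2-1)/(3t_N)$, and $0\le F(t)\le a/t$ on $(0,t_N]$.

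Let $\pi_0(t):=F(t)\prod_{j<N}(1-t/t_j)$. Its $2N-2$ zeros are at least $4a$, and their reciprocals sum to at most $1/a$. Thus $\pi_0(a/2)\ge1/2$. At every eigenvalue $t$ of $A$ we have $|\pi_0(t)|\le a/t$.

Let $P=\pi_0^Lh\in\mathcal R_{\bar k}$ be the flat polynomial with the zeros of $\pi_0^L$. Then $0\le P\le1$ on $[0,4a]$. At an eigenvalue $t=4au$ with $u\ge1$,
$$h(t)\le(8u)^mh(a/2)\le(8u)^m2^L.$$
Since $L\ge2m+1$, it follows that
$$u^{m+1}|P(t)|\le u^{m+1}(8u)^m(2u)^{-L}\le2^{3m-L}\le\sigma.$$
So at the eigenvalues, $(t/\lambda)^{m+1}|P(t)|$ is at most $\varphi_\lambda(t)$ if $t<\lambda$, and at most $\sigma$ if $t\ge\lambda$. The assertion follows from $\Delta_{\bar k}\le\|A^{m+1}P(A)(x^\dagger+e)\|$. □

*Proof of Proposition 2.* Put $\lambda^*:=\max\{\lambda,\underline\lambda\}$ and $\alpha:=\alpha_{\tau(\lambda)}$. By continuity, $\alpha\ge\lambda$. If $\alpha\le\lambda^*$, then (9) follows from (2). If $\alpha>\lambda^*$, then $\tau(\lambda)=\bar k$, and (9) follows from (5) and Lemma 7.3, both applied at $\lambda^*$.

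In the second run, $e'=x'_\tau+r'_\tau e'$. Since $\varphi_\lambda(t)\le1$ and $\varphi_\lambda(t)\le(t/\lambda)^{m+1}$, we obtain $\|\varphi_\lambda e'\|\le Z(\lambda)$.

Now let $\lambda\ge\underline\lambda$ and $\tau=\tau'(\lambda/10)$. Bound (9), for the solution zero, gives $\|x'_\tau\|\le2\|\varphi_{\lambda/10}e'\|$. Furthermore $\lambda^{-m-1}\Delta'_\tau\le\|\varphi_{\lambda/10}e'\|$. This follows from (3) if $\alpha'_\tau=\lambda/10$, and from Lemma 7.3 otherwise, because then $\tau=\bar k$. □

### 7.4. Proof of Theorem 2

Let $a\ge0$ be the square root of the minimum in (7). Let $x^\dagger$ have $n$th coordinate $a$ and all other coordinates zero, so that $x^\dagger\in A_\psi$. Put
$$Q:=\sum_{j>n}\varphi_{t_n}(t_j)^2e_j^2.$$
Then $a\le8^{-m-2}(\mathbb EQ)^{1/2}$ and $\mathbb EQ^2\le3(\mathbb EQ)^2$. By independence and the Paley–Zygmund inequality, the event $\{\xi_n\le0,\ Q\ge\frac12\mathbb EQ\}$ has probability at least $1/24$. On this event consider any $\tau$.

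If $\alpha_\tau\ge2t_n$, then $0\le1-r_\tau(t_n)\le1/2$ by Lemma 7.1. The $n$th coordinate of $x_\tau$ is therefore at most $a/2$.

If $\alpha_\tau<2t_n$, then $\varphi_{\alpha_\tau}\ge2^{-m-1}\varphi_{t_n}$, and (4) gives
$$\|x_\tau\|\ge\tfrac13\,8^{-m-1}\sqrt Q\ge\frac{8a}{3\sqrt2}\ge\frac{3a}2.$$

In both cases $\|x_\tau-x^\dagger\|\ge a/2$. This proves (7), and the same argument covers CGLS.

For (8), put $\gamma:=\nu/(2p)$ and $\lambda:=\sigma^{\kappa/(\gamma+m+1)}$. Choose $n\asymp\sigma^{-(2m+1)/(\gamma+m+1)}$, so that $t_n\asymp\lambda$ and $n=o(D)$. Then
$$\sigma^2\sum_{j>n}t_j^{2m+1}\asymp\sigma^2\operatorname{Tr}A^{2m+1}\asymp\sigma^2D^{1-\kappa}\asymp\sigma^{2\kappa}.$$
Both entries of the minimum in (7) are thus of order $\lambda^{2\gamma}$, which is the lower bound.

For the upper bound use (9) with $N>D$, so that $\underline\lambda=0$. On $A_\psi$ we have $\|\beta_\lambda x^\dagger\|\lesssim\lambda^\gamma$. Moreover $\sigma\le\lambda^\gamma$, and $\sigma^2\mathcal V_m(\lambda)\le\sigma^2\lambda^{-2m-2}\operatorname{Tr}A^{2m+1}\lesssim\lambda^{2\gamma}$. □

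### 7.5. Proof of Theorem 3

Let $W:=\sup_i(\|\varphi_{\lambda_i}e\|-\delta_i)_+$. By Proposition 2,
$$W\le\sup_i\big(H_i-2\sigma\sqrt{i/\lambda_i}\big)_+,\qquad H_i:=\|\varphi_{\lambda_i}e\|-\|\varphi_{\lambda_i}e'\|.$$
The variable $H_i$ is centered. Since $\varphi_\lambda(t)/\sqrt t\le\lambda^{-1/2}$, it is a Lipschitz function of $(\xi,\xi')$ with constant $\sigma\sqrt{2/\lambda_i}$. Gaussian concentration gives $\mathbb P(H_i>u)\le\exp(-u^2\lambda_i/(4\sigma^2))$ for $u\ge0$. Integrating the tails and summing over $i$, we find
$$\mathbb EW^2\le\sum_{i\ge0}\frac{4\sigma^2}{\lambda_i}\exp(-i)\le2\sigma^2. \tag{19}$$

The numbers $B_i:=2\|\beta_{\max\{\lambda_i,\underline\lambda\}}x^\dagger\|+\sigma\|x^\dagger\|$ are non-increasing in $i$. By (9),
$$\|x(\lambda_i)-x^\dagger\|\le B_i+2\delta_i+2W.$$
The triangle inequality now gives $G_i\le2B_i+2\delta_i+4W$. For every $i$, Definition 3 implies
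$$\|\hat x-x(\lambda_i)\|\le G_{\min\{i,\hat\imath\}}+2\delta_{\max\{i,\hat\imath\}}\le2(G_i+2\delta_i).$$
Consequently
$$\|\hat x-x^\dagger\|\le5B_i+10\delta_i+10W. \tag{20}$$

Given $\lambda$ as in the theorem, choose $i$ with $10\lambda\le\lambda_i<20\lambda$. Then $\lambda_i\ge\underline\lambda$ and $i\le\log_2(1/\lambda)$. Hence $B_i\le2\|\beta_{20\lambda}x^\dagger\|+\sigma\|x^\dagger\|$, and Proposition 2 yields
$$\delta_i\le3\|\varphi_\lambda e'\|+\sigma\sqrt{\log_2(1/\lambda)/\lambda}.$$
Square (20), take expectations, and use (6) and (19). This proves (10). □

### 7.6. Proof of Theorem 4

The first step reduces adaptive algorithms to a block Krylov space by rotation invariance. The idea comes from the literature on matrix–vector complexity, see [6, 7]. We prove the version needed here.

*Step 1: reduction.* We may condition on the internal randomness of the algorithm. Let $S:=\operatorname{diag}(s_1,\dots,s_D)$. Write $y^\sigma=\sigma U\zeta^0$, where $\zeta^0_j=s_jx_j/\sigma+\xi_j$ and $\zeta^0$ is independent of $(U,V)$. Let $\zeta^1,\dots,\zeta^{k+1}$ be further independent standard Gaussian vectors.

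Let $E$ and $F$ be the spans of the vectors that have appeared so far in the solution space and in the data space, respectively. We sample $U$ and $V$ only as far as they are needed. At each moment the restrictions $V^*|_E$ and $U^*|_F$ have been drawn. Given the past, $U$ and $V$ are independent and uniform among the orthogonal matrices with these restrictions. This property is preserved whenever we draw the image or preimage of a vector determined by the past.

We start by drawing $U\zeta^0$, so that $E=\{0\}$ and $U^*F=\mathbb R\zeta^0$. Suppose the $i$th query asks for $Tv$. If $v\notin E$, let $v^\perp$ be its normalized component orthogonal to $E$. Then $V^*v^\perp$ is uniform on the unit sphere of $(V^*E)^\perp$. We may generate it as the normalized projection of $\zeta^i$ onto that space. In any case $V^*v\in V^*E+\mathbb R\zeta^i$.

The answer $U(SV^*v)$ then adds the vector $SV^*v$ to $U^*F$. Queries to $T^*$ are symmetric. The output is treated as one more query, without an answer. By induction,
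$$V^*\hat x\in\mathcal W_D:=\operatorname{span}\{S^l\zeta^i:\ 0\le l\le k,\ 0\le i\le k+1\}.$$
The law of $\mathcal W_D$ does not depend on the algorithm. It remains to show that the distance from $(x_1,\dots,x_D)$ to $\mathcal W_D$ tends to $\|x\|$.

*Step 2: the Krylov space escapes.* We realize all dimensions $D$ on one probability space by using infinite sequences $\zeta^i$. The vectors $\zeta_j:=(\zeta^0_j,\dots,\zeta^{k+1}_j)$ are independent and Gaussian, with identity covariance and means tending to zero.

For each $l\le k$ the weights $t_j^l$ are bounded, and $M_{l,D}:=\sum_{j\le D}t_j^l\to\infty$. Hence $\sum_jt_j^{2l}/M_{l,j}^2<\infty$, and Kolmogorov's strong law gives, almost surely,
$$M_{l,D}^{-1}\sum_{j\le D}t_j^l\,\zeta_j\zeta_j^*\longrightarrow I\qquad(0\le l\le k). \tag{21}$$
Fix a realization with this property. The elements of $\mathcal W_D$ have coordinates
$$a_j(c):=\sum_{l=0}^ks_j^l\langle c_l,\zeta_j\rangle,\qquad c=(c_0,\dots,c_k),\quad c_l\in\mathbb R^{k+2}.$$
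For $c\ne0$ let $l$ be the first index with $c_l\neq0$. Then
$$a_j(c)^2\ge t_j^l\Big(\tfrac12\langle c_l,\zeta_j\rangle^2-C(c)\,t_j\|\zeta_j\|^2\Big).$$
Since $t_j\to0$, (21) implies $\sum_{j\le D}a_j(c)^2\to\infty$. These sums are continuous in $c$ and increase with $D$. By compactness, their minimum over the unit sphere tends to infinity.

It follows that the coefficient vectors $c$ of unit vectors of $\mathcal W_D$ tend to zero uniformly. So does each fixed coordinate of these unit vectors. Since $x\in\ell^2$, the projection of $(x_1,\dots,x_D)$ onto $\mathcal W_D$ tends to zero. The distance therefore tends to $\|x\|$ almost surely, which proves the theorem. □

## References

[1] Z. Allen-Zhu and Y. Li. Faster principal component regression and stable matrix Chebyshev approximation. *Proc. ICML*, 2017.

[2] G. Blanchard, M. Hoffmann, and M. Reiß. Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, 12, 2018.

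[3] G. Blanchard and P. Mathé. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Preprints des Instituts für Mathematik der Universität Potsdam*, 1(7), 2012.

[4] A. Buccini, L. Onisk, and L. Reichel. Range restricted iterative methods for linear discrete ill-posed problems. *Electron. Trans. Numer. Anal.*, 58, 2023.

[5] L. Cavalier. Nonparametric statistical inverse problems. *Inverse Problems*, 24:034004, 2008.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Proc. FOCS*, 2023.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18, 1990.

[9] L. Dykes, F. Marcellán, and L. Reichel. The structure of iterative methods for symmetric linear discrete ill-posed problems. *BIT*, 54, 2014.

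[10] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[11] D. Girard. A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. *Numer. Math.*, 56, 1989.

[12] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39, 2011.

[13] M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman, 1995.

[14] L. Hucker and M. Reiß. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001, 2024.

[15] T. Jahn. Discretisation-adaptive regularisation of statistical inverse problems. arXiv:2204.14037, 2022.

[16] I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, 18, 1990.

[17] S. Lu and P. Mathé. Discrepancy based model selection in statistical inverse problems. *J. Complexity*, 30, 2014.

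[18] A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.*, 26(2), 1986.

[19] A. B. Tsybakov. On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris Sér. I*, 330, 2000.
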